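# A short convergence proof for stochastic proximal alternating linearized minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Driggs, Tang, Liang, Davies and Schönlieb on the SPRING algorithm. For any variance-reduced gradient estimator, and without convexity, the expected squared generalized gradient map is $\mathcal O(1/T)$, and the objective converges linearly under an error bound. The proof adds three elementary inequalities and takes a discounted sum. It uses no Lyapunov function, yields both rates at once, and dispenses with two step-size hypotheses. The printed theorem has four errors in its constants. We correct them and show by examples that each needs correcting. We also show that the same paper's rates under the Kurdyka–Łojasiewicz property are false as stated.

## 1 Introduction

Many problems in imaging and machine learning involve a loss with so many terms that full gradients are too costly. Variance-reduced estimators such as SAGA [3] and SARAH [4] are cheap substitutes, and their error is controlled by the recent movement of the iterates. Driggs et al. [1] proved that this control suffices for alternating proximal methods, even when neither the loss nor the regularizers are convex. Our purpose is to prove their result more simply.

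### 1.1 Non-smooth, non-convex optimization

The problem is

$$
\min_{x\in\mathbb R^{m_1},\,y\in\mathbb R^{m_2}}\ \Phi(x,y):=J(x)+F(x,y)+R(y),\qquad F=\frac1n\sum_{i=1}^nF_i ,
$$

under the assumptions of [1]:

- **(A.1)** $J$ and $R$ are proper, lower semicontinuous and bounded below.
- **(A.2)** Each $F_i$ is differentiable, and $\nabla F_i$ is Lipschitz on bounded sets.
- **(A.3)** $\nabla_xF_i(\cdot,y)$ is $L_1(y)$-Lipschitz and $\nabla_yF_i(x,\cdot)$ is $L_2(x)$-Lipschitz.
- **(A.4)** $\underline\Phi:=\inf\Phi>-\infty$.

### 1.2 Stochastic PALM

Write $\operatorname{prox}_{\eta J}(v)=\operatorname{Argmin}_u\{J(u)+\frac1{2\eta}\|u-v\|^2\}$. This set is non-empty by (A.1). SPRING is the PALM method [2] with the partial gradients replaced by estimates:

$$
\begin{aligned}
x_{k+1}&\in\operatorname{prox}_{\gamma_{x,k}J}\big(x_k-\gamma_{x,k}\widetilde\nabla_x(x_k,y_k)\big),\\
y_{k+1}&\in\operatorname{prox}_{\gamma_{y,k}R}\big(y_k-\gamma_{y,k}\widetilde\nabla_y(x_{k+1},y_k)\big).
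\end{aligned}
$$

Stationarity of $z_k=(x_k,y_k)$ is measured by the *generalized gradient map*

$$
\mathcal G_{\gamma_1,\gamma_2}(z_k)=
\begin{pmatrix}
\gamma_1^{-1}\big(x_k-\operatorname{prox}_{\gamma_1J}(x_k-\gamma_1\nabla_xF(x_k,y_k))\big)\\
\gamma_2^{-1}\big(y_k-\operatorname{prox}_{\gamma_2R}(y_k-\gamma_2\nabla_yF(x_{k+1},y_k))\big)
\end{pmatrix}.
$$

This set involves $x_{k+1}$, so it is defined along a run of the algorithm.

### 1.3 Contributions

**Rates for the generalized gradient map.** The main result of [1] is its Theorem 3.1, from which its oracle complexities are derived. Our proof consists of Lemma 2.2 and Section 3. It is simpler in two respects.

1. *The loss is never evaluated at the auxiliary point.* The proof in [1] applies a three-point lemma twice per block, passing through the value of $F$ at the point that defines $\mathcal G$. This requires Taylor bounds from both sides. The remainders produce an extra constant $\nu$ and the restrictions $\gamma_{x,k}<1/(4L_x)$ and $\gamma_{y,k}<1/(4L_y)$. We compare the proximal subproblems directly, and none of these is needed.

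2. *There is no Lyapunov function.* In [1] each rate has its own proof and its own Lyapunov function, whose time-dependent coefficients call for monotone step-sizes. We sum the hypotheses with geometric weights and read both rates from one inequality.

**Rates under the Kurdyka–Łojasiewicz (KL) property.** The other theorem of [1], Theorem 4.8, cannot be proved as stated. Section 4 gives one-dimensional counterexamples. Neither that section nor the appendix is used in the main proof.

### 1.4 Prior art

The closest argument is that of [1]. We keep its estimator conditions, its comparison with an exact step of half the step-size, and its use of Young's inequality. Comparison with an exact proximal step appears earlier in Reddi et al. [5]. Hertrich and Steidl [6] restate the theorem of [1] and analyse an inertial variant.

Short proofs are known in narrower settings, notably for PAGE on smooth problems [7] and for convex regularizers [8]. Cai et al. [9] treat cyclic block updates with convex regularizers. Xu, Jin and Yang [10] allow a non-convex regularizer in one block, for particular estimators, and bound the distance from zero to the subdifferential. These results do not contain the theorem considered here.

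Our tools are standard. Working with values of the proximal subproblem is familiar from Karimi, Nutini and Schmidt [11]. Bounding accumulated errors by accumulated squared steps is usual for SARAH-type methods, as in [10]. Weighted sums of error recursions are used, for example, by Stich and Karimireddy [12].

Zhang [13] showed that the expected KL inequality used to prove Theorem 4.8 of [1] is unjustified and can fail. Our examples show that the conclusions of that theorem fail for SPRING itself. For almost-sure convergence results under KL assumptions, see [13, 14].

## 2 Preliminaries

**Notation.** Let $z_0\in\operatorname{dom}\Phi$ and $z_{-1}=z_0$. The constants $L_x$ and $L_y$ bound $L_1(y_k)$ and $L_2(x_k)$ along the iterates, and $\bar L=\max\{L_x,L_y\}$. Put

$$
\delta_k=\Phi(z_k)-\underline\Phi,\qquad D_k=\|z_{k+1}-z_k\|^2,\qquad
G_k=\operatorname{dist}\big(0,\mathcal G_{\gamma_{x,k}/2,\,\gamma_{y,k}/2}(z_k)\big).
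$$

The gradient error at iteration $k$ is

$$
e_k=\big(\widetilde\nabla_x(x_k,y_k)-\nabla_xF(x_k,y_k),\ \ \widetilde\nabla_y(x_{k+1},y_k)-\nabla_yF(x_{k+1},y_k)\big).
$$

As in [1], each iteration has finitely many random outcomes, so all expectations are finite.

**Definition 2.1 (Variance reduction).** The estimator is *variance-reduced* with constants $V_1,V_\Upsilon\ge0$ and $\rho\in(0,1]$ if there are random variables $\Upsilon_k\ge0$, with $\Upsilon_0$ deterministic, such that for all $k\ge0$

$$
\mathbb E\|e_k\|^2\le\mathbb E\big[\Upsilon_k+V_1(D_k+D_{k-1})\big],\tag{2.1}
$$

$$
\mathbb E\,\Upsilon_{k+1}\le\mathbb E\big[(1-\rho)\Upsilon_k+V_\Upsilon(D_k+D_{k-1})\big].\tag{2.2}
$$

This is weaker than Definition 2.1 of [1]. That definition imposes both inequalities conditionally on the past, and adds a first-moment bound and a convergence requirement.

### 2.1 An elementary lemma

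**Lemma 2.2.** *Let $f$ have an $L$-Lipschitz gradient, let $x\in\operatorname{dom}J$ and $\eta>0$, and let $e$ be any vector. Put $g=\nabla f(x)$ and take*

$$
x^+\in\operatorname{prox}_{\eta J}\big(x-\eta(g+e)\big),\qquad
\hat x\in\operatorname{prox}_{\frac\eta2J}\big(x-\tfrac\eta2g\big).
$$

*Then*

$$
(f+J)(x^+)+\frac{\eta}{16}\Big\|\frac{x-\hat x}{\eta/2}\Big\|^2+\Big(\frac1{4\eta}-\frac L2\Big)\|x^+-x\|^2\le(f+J)(x)+2\eta\|e\|^2 .
$$

*Proof.* Let $s=x^+-x$ and $h=\hat x-x$. The minimality of $x^+$, the minimality of $\hat x$ and the smoothness of $f$ give, in turn,

$$
\begin{aligned}
J(x^+)+\langle g+e,s\rangle+\tfrac1{2\eta}\|s\|^2&\le J(\hat x)+\langle g+e,h\rangle+\tfrac1{2\eta}\|h\|^2,\\
J(\hat x)+\langle g,h\rangle+\tfrac1\eta\|h\|^2&\le J(x),\\
f(x^+)&\le f(x)+\langle g,s\rangle+\tfrac L2\|s\|^2 .
\end{aligned}
$$

When these are added, $J(\hat x)$ and all terms in $g$ cancel:

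$$
(f+J)(x^+)+\tfrac1{2\eta}\big(\|h\|^2+\|s\|^2\big)-\tfrac L2\|s\|^2\le(f+J)(x)+\langle e,h-s\rangle .
$$

Young's inequality gives $\langle e,h-s\rangle\le2\eta\|e\|^2+\frac1{4\eta}(\|h\|^2+\|s\|^2)$, and the claim follows. ∎

## 3 Convergence rates of the generalized gradient map

For $0\le\lambda<\rho$, define

$$
K_\lambda=\Big(1+\frac1{1-\lambda}\Big)\Big(V_1+\frac{V_\Upsilon}{\rho-\lambda}\Big).
$$

**Theorem 3.1.** *Assume (A.1)–(A.4). Run SPRING with a variance-reduced estimator and with all step-sizes in an interval $[\beta,\gamma]$, where $\beta>0$. Let $T\ge1$.*

1. *If $8K_0\gamma^2+2\bar L\gamma\le1$ and $\alpha$ is drawn independently and uniformly from $\{0,\dots,T-1\}$, then*

$$
\mathbb E\,G_\alpha^2\le\frac{16}{\beta T}\Big(\delta_0+\frac{2\gamma}{\rho}\Upsilon_0\Big).
$$

2. *Suppose that the error bound $\delta_k\le\mu G_k^2$ holds for all $k$. If $\lambda\in[0,\rho)$ satisfies $\lambda\le\beta/(16\mu)$ and $8K_\lambda\gamma^2+2\bar L\gamma\le1$, then*

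$$
\mathbb E\,\delta_T\le(1-\lambda)^T\Big(\delta_0+\frac{2\gamma}{\rho-\lambda}\Upsilon_0\Big).
$$

*Proof.* For Part 1, set $\lambda=0$. In both parts the step-size condition then says that $\frac1{4\gamma}-\frac{\bar L}2\ge2\gamma K_\lambda$. Apply Lemma 2.2 to $F(\cdot,y_k)+J$ and to $F(x_{k+1},\cdot)+R$, and add the results:

$$
\delta_{k+1}-\delta_k+\tfrac\beta{16}G_k^2\le2\gamma\big(\|e_k\|^2-K_\lambda D_k\big).\tag{3.1}
$$

Let $q=1-\lambda$, and write $S[a_k]=\sum_{k=0}^{T-1}q^{T-1-k}\,\mathbb Ea_k$. By telescoping, and because $D_{-1}=0$,

$$
S[a_{k+1}-qa_k]=\mathbb Ea_T-q^T\mathbb Ea_0,\qquad S[D_{k-1}]\le q^{-1}S[D_k].
$$

Since $1-\rho=q-(\rho-\lambda)$ and $\Upsilon_T\ge0$, applying $S$ to (2.2) gives

$$
(\rho-\lambda)S[\Upsilon_k]\le q^T\Upsilon_0+V_\Upsilon(1+q^{-1})S[D_k].
$$

With (2.1), this yields $S\big[\|e_k\|^2-K_\lambda D_k\big]\le q^T\Upsilon_0/(\rho-\lambda)$. Applying $S$ to (3.1) therefore gives

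$$
\mathbb E\,\delta_T+S\big[\tfrac\beta{16}G_k^2-\lambda\delta_k\big]\le q^T\Big(\delta_0+\frac{2\gamma}{\rho-\lambda}\Upsilon_0\Big).
$$

In Part 1, the left side is at least $\frac{\beta T}{16}\mathbb EG_\alpha^2$. In Part 2, the error bound makes it at least $\mathbb E\delta_T$. ∎

The step-sizes here may be random and non-monotone. To recover the form used in [1], put

$$
V=V_1+\frac{V_\Upsilon}{\rho},\qquad W=V_1+\frac{2V_\Upsilon}{\rho},\qquad
\nu=\min\Big\{\frac1{4\gamma_{x,0}}-L_x,\ \frac1{4\gamma_{y,0}}-L_y\Big\},
$$

and $\bar\gamma_k=\max\{\gamma_{x,k},\gamma_{y,k}\}$. The step-size bounds of [1] have the form $\bar\gamma_k\le\frac1c\sqrt{\bar L^2/U^2+c/U}-\frac{\bar L}{cU}$, which is equivalent to $cU\bar\gamma_k^2+2\bar L\bar\gamma_k\le1$.

**Corollary 3.2 (Theorem 3.1 of [1], corrected).** *Assume (A.1)–(A.4) and a variance-reduced estimator. Let $\bar\gamma_k$ be non-increasing, with $0<\beta\le\gamma_{x,k}<1/(4L_x)$ and $\beta\le\gamma_{y,k}<1/(4L_y)$.*

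1. *If $16V\bar\gamma_k^2+2\bar L\bar\gamma_k\le1$ for all $k$, then*

$$
\mathbb E\,G_\alpha^2\le\frac{4\big(\delta_0+2\bar\gamma_0\Upsilon_0/\rho\big)}{T\nu\beta^2}.
$$

2. *If $\delta_k\le\mu G_k^2$ and $20W\bar\gamma_k^2+2\bar L\bar\gamma_k\le1$ for all $k$, then*

$$
\mathbb E\,\delta_T\le(1-\Theta)^T\Big(\delta_0+\frac{4\bar\gamma_0}\rho\Upsilon_0\Big),\qquad
\Theta=\min\Big\{\frac{\nu\beta^2}{4\mu},\ \frac\rho2,\ \frac13\Big\}.
$$

*Proof.* Take $\gamma=\bar\gamma_0$. Since $0<\nu\le1/(4\beta)$, we have $\nu\beta^2/4\le\beta/16$. Part 1 follows because $8K_0=16V$. For Part 2 take $\lambda=\Theta$, so that $\rho-\lambda\ge\rho/2$ and $8K_\lambda\le8\cdot\frac52W=20W$. ∎

**Remark 3.3 (The printed constants).** The statement printed in [1] differs from Corollary 3.2 in four places. Appendix A shows that each printed version is false, even when the other three are corrected.

- **(a)** Part 1 has $\Phi(z_0)$ in place of $\Phi(z_0)-\underline\Phi$.
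- **(b)** The rate has $\mu\nu\beta^2/4$ in place of $\nu\beta^2/(4\mu)$.
- **(c)** The step-size bound of Part 2 has $V$ in place of $W$. The proof in [1] uses $W$.
- **(d)** The term $1/3$ is absent. The proof in [1] needs it, because it guarantees only the coefficient $3\bar\gamma_kW$ for $D_k$, against $2\bar\gamma_kW$ for $D_{k-1}$. The term is inactive when $\rho\le2/3$.

Theorem 3.1 also covers the printed step-size range. If $20V\gamma^2+2\bar L\gamma\le1$, then $\lambda=\min\{\beta/(16\mu),\rho/8\}$ is admissible, since $8K_\lambda\le8\cdot\frac{15}7\cdot\frac87V\le20V$. Similarly, the term $1/3$ can be dropped from Corollary 3.2 if $20W$ is replaced by $24W$.

## 4 Convergence rates under the KL property

As in [1], $\Phi$ has *KL exponent* $\theta$ if each $\bar z\in\operatorname{dom}\partial\Phi$ admits $C,\epsilon>0$ such that

$$
(\Phi(z)-\Phi(\bar z))^\theta\le C\operatorname{dist}(0,\partial\Phi(z))
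$$

for all $z$ near $\bar z$ with $\Phi(\bar z)<\Phi(z)<\Phi(\bar z)+\epsilon$.

For semi-algebraic $\Phi$, bounded iterates and small step-sizes, Theorem 4.8 of [1] asserts convergence to a critical point $z^\star$ at these rates:

- for $\theta=0$, $\mathbb E\Phi(z_k)=\mathbb E\Phi(z^\star)$ for all large $k$;
- for $0<\theta\le\frac12$, $\mathbb E\|z_k-z^\star\|$ decays geometrically;
- for $\frac12<\theta<1$, $\mathbb E\|z_k-z^\star\|=\mathcal O(k^{-(1-\theta)/(2\theta-1)})$.

Our examples have one block, meaning that $R$ is the indicator of $\{0\}$ and the $F_i$ do not depend on $y$. Let $J$ be the indicator of $[0,1]$ and let $n=2$. On $[0,1]$ set $F_1(x)=x^2/2$ and $F_2=2F-F_1$, and continue both by their tangent lines outside.

We use loopless SARAH with constant step-size $\gamma$, starting from $x_0=1$ with the estimate $d_0=F'(1)$. At iteration $k\ge1$ it *refreshes* with probability $\frac12$, setting $d_k=F'(x_k)$. Otherwise it draws $i\in\{1,2\}$ uniformly and sets

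$$
d_k=d_{k-1}+F_i'(x_k)-F_i'(x_{k-1}).
$$

This is one of the estimators covered by [1].

**Proposition 4.1.** *For every sufficiently small $\gamma>0$ the following hold.*

1. *If $F(x)=x$, then $\Phi$ has exponent $0$ and its only critical point is $0$, but $\mathbb E\Phi(x_k)>\Phi(0)$ for every $k$.*
2. *If $F(x)=x^4/2-x^3/3$ on $[0,1]$, then $\Phi$ has exponent $\frac12$. Yet there is $a>0$ such that, for any random variable $x^\star$, we have $\mathbb E|x_k-x^\star|\ge\frac12k^{-a}$ for infinitely many $k$.*

Thus the first two assertions fail. Exponent $\frac12$ implies every larger exponent, so the third fails for $\theta$ close to $\frac12$.

*Proof.* In both cases $F'(1)=F_1'(1)=1$. Let $A_m$ be the event that iterations $1,\dots,m-1$ do not refresh and all draw $i=1$. It has probability $4^{1-m}$. On this event $d_k=x_k$ for $k<m$, so $x_m=(1-\gamma)^m>0$. This proves Part 1, whose claims about $\Phi$ are immediate.

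In Part 2, $F'(x)=x^2(2x-1)$. The critical points are the non-degenerate minimum $\frac12$ and the local maximum $0$ of $F|_{[0,1]}$. At the latter the KL inequality is vacuous, so $\Phi$ has exponent $\frac12$.

Let $M$ be a Lipschitz constant for both $F_i'$, and take $\gamma<\min\{1,1/M\}$. At an iteration without a refresh,

$$
|d_k|\le(1+\gamma M)|d_{k-1}|\le2|d_{k-1}|.
$$

Given $\ell\ge1$, put $N=2^{\ell-1}$, and let $m$ be the least integer with $\varepsilon:=(1-\gamma)^m\le4^{-\ell-1}$. Consider the event that $A_m$ occurs, iterations $m$ and $m+N$ refresh, and no $\ell$ consecutive iterations between them lack a refresh. The last requirement fails with probability at most $N2^{-\ell}=\frac12$. By independence, the event has probability at least $4^{-m}/2$.

On this event, as long as the iterates from time $m$ on stay in $[0,2\varepsilon]$, we have $|d_k|\le2^{\ell-1}(2\varepsilon)^2$. In $N$ steps they therefore move at most $4^\ell\varepsilon^2\le\varepsilon/4$. By induction, $|x_k-\varepsilon|\le\varepsilon/4$ for $m\le k\le m+N$. The refresh at $k=m+N$ then gives

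$$
x_{k+1}-x_k=\gamma x_k^2(1-2x_k)\ge\gamma\varepsilon^2/4 .
$$

Hence $\mathbb E|x_{k+1}-x_k|\ge\frac\gamma8\,4^{-m}(1-\gamma)^{2m}$. Since $m=\mathcal O(\ell)$ and $k\ge2^{\ell-1}$, this is at least $k^{-a}$ for some fixed $a$ and all large $\ell$. By the triangle inequality, the claimed bound holds at $k$ or at $k+1$. ∎

## 5 Conclusion

Both rates in the main theorem of [1] follow from the pathwise inequality (3.1) and a discounted sum. The argument needs only an upper quadratic bound on the loss in each block, so it applies equally to any number of blocks. The rates in expectation under a KL exponent require further hypotheses, because a rare run can remain near a non-minimal critical point for a very long time.

## Appendix A. The four corrections

The labels follow Remark 3.3. In (b)–(d) the errors are deterministic and $\Upsilon_k$ is eventually zero. The additional estimator requirements of [1] therefore hold along these runs, the first-moment bound by taking square roots in (2.1). In (c) and (d) all step-sizes equal $1$ and $\bar L=0$, so $\beta=1$ and $\nu=\frac14$. The examples show that the printed constants fail, not that the corrected ones are optimal.

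**(a)** Subtracting a large constant from $F$ leaves the iterates unchanged and makes the printed bound negative.

**(b)** Take one block, $F(x)=x^2/2$, $J=0$, $x_0=1$, exact gradients and step-size $0.1$. We may use $\rho=V_1=1$ and $V_\Upsilon=\Upsilon_k=0$. The error bound holds for every $\mu\ge\frac12$. For large $\mu$ the printed formula gives $\Theta\ge\frac13$, whereas $\delta_T=0.81^T\delta_0$.

**(c)** Fix $T$ and put $\sigma_j^2=0.8^j$. Choose orthonormal vectors $u_0,\dots,u_T$. In their orthogonal complement choose points $p_0,\dots,p_T$, with mutually orthogonal increments, such that $\|p_i-p_j\|^2=2.4\,|\sigma_i^2-\sigma_j^2|$. Set

$$
a_j=p_j+\sigma_ju_j,\qquad w_j=p_j+2\sigma_ju_j,\qquad c_k=p_k+0.4(\sigma_ku_k+\sigma_{k+1}u_{k+1}).
$$

Take one block and $F=0$. Let $J(a_j)=1.1\sigma_j^2$ and $J(w_j)=0$, with $J=+\infty$ elsewhere. The unique minimizer of $J+\|\cdot-a_j\|^2$ is $w_j$, so the error bound holds on all of $\operatorname{dom}J$ with $\mu=1.1/4$.

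For $k<T$ and $v\in\{a_j,w_j\}$, expanding the square gives

$$
2J(v)+\|v-c_k\|^2-\|c_k-p_k\|^2\ge2.4\big(\sigma_j^2+|\sigma_j^2-\sigma_k^2|\big)\ge2.4\,\sigma_k^2,
$$

with equality at $v=a_{k+1}$. Hence $a_{k+1}\in\operatorname{prox}_J(c_k)$, and $x_k=a_k$ is a run with errors $e_k=a_k-c_k$ for $k<T$. From iteration $T$ on, use exact gradients.

For $k<T$ we have $\|e_k\|^2=0.488\sigma_k^2$ and $D_k=2.28\sigma_k^2$. Choose $\rho=0.41$, $V_1=0$ and $V_\Upsilon=\rho/20$. Let $\Upsilon_0=1$, let $\Upsilon_k=\sigma_k^2/2$ for $0<k<T$, and let $\Upsilon_k=0$ afterwards. Then (2.1) holds. Inequality (2.2) is clear for $k=0$ and $k\ge T$, and otherwise follows from

$$
0.4-0.295\le0.0205\cdot2.28\cdot2.25 .
$$

Since $20V=1$, the printed step-size condition holds, with $\Theta=0.205$. The conclusion would be $1.1\cdot0.8^T\le0.795^T(1.1+4/0.41)$, which is false for large $T$.

**(d)** Put $\sigma_k^2=0.51^k$, and let $u_k,u_k'$ $(0\le k\le T)$ be orthonormal. Starting from $a_0=b_0=0$, define

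$$
a_{k+1}=a_k+\sigma_ku_k,\qquad b_{k+1}=b_k+1.6\,\sigma_ku_k,\qquad h_k=\sigma_k\big(-0.99\,u_k+\sqrt{0.0099}\,u_k'\big).
$$

Let $X$ consist of all the points $a_k$ and $a_k+h_k$, and let $Y$ consist of all the points $b_k$ and $b_k+h_k$. Take $J$ and $R$ to be their indicators. Both sets are affinely independent, so any function on $X\times Y$ extends to a function $F$ that is affine in each block. Prescribe

$$
F(a_k,b_k)=F(a_{k+1},b_k)=\sigma_k^2,\qquad F(a_k+h_k,b_k)=F(a_{k+1},b_k+h_k)=0
$$

wherever these points are defined, and $F=2$ at all other pairs.

At iteration $k$ use the error $-0.51\sigma_ku_k$ in each block. An update with displacement $s$ then minimizes $F-0.51\sigma_k\langle u_k,s\rangle+\frac12\|s\|^2$, and an exact half-step minimizes $F+\|s\|^2$. In units of $\sigma_k^2$ the values are as follows, and every other point has value greater than $1$.

| | stay | move by $h_k$ | move to $a_{k+1}$ or $b_{k+1}$ |
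|---|---|---|---|
| $x$-update | $1$ | $0.9999$ | $0.99$ |
| $y$-update | $1$ | $0.9999$ | $0.974$ |
| either half-step | $1$ | $0.99$ | at least $2$ |

Thus $z_k=(a_k,b_k)$ and $G_k^2=7.92\,\delta_k$ for $k\le T$. Set the errors to zero from the $y$-update of iteration $T$ on. Then $\delta_k=0$ for $k>T$, so the error bound holds along the whole run with $\mu=1/7.92$.

Take $\rho=1$, $V_1=1/20$, $V_\Upsilon=0$, $\Upsilon_0=1$, and $\Upsilon_k=0$ for $k>0$. Inequality (2.2) is trivial, as is (2.1) for $k=0$ and $k>T$. For $0<k<T$ and for $k=T$, (2.1) follows respectively from

$$
0.5202\le\tfrac{3.56}{20}\big(1+\tfrac1{0.51}\big),\qquad 0.2601\le\tfrac{3.56}{20\cdot0.51}.
$$

Here $20W=1$. Without the term $\frac13$ we would have $\Theta=0.495$, and hence $0.51^T\le5\cdot0.505^T$. This is false for large $T$.
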